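# The Minimum Energy of Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning (FL) trains one model for the worst of $N$ heterogeneous clients, who pay for it in processing and transmission energy. We determine how much energy this requires. For convex losses in dimension $d$ and a Gaussian multiple-access uplink, we give an algorithm, *DRAD*, that reaches worst-client error $\varepsilon$ with transmit energy $\tilde O(d/\varepsilon)$, summed over all clients and all rounds. It uses $\tilde O(1/\varepsilon)$ rounds and $\tilde O(1/\varepsilon^2)$ stochastic steps per client, needs no smoothness, and depends on $N$ only through logarithms. Each client occasionally uploads a drift correction digitally and sends the residual in analog form. When $N$ and $d$ are at least of order $1/\varepsilon$, we prove that no protocol can improve either the transmit energy or the number of steps by more than logarithmic factors. The two energies can therefore be minimized at the same time. Protocols with a separate link for each client need transmit energy $\Omega(d/\varepsilon^2)$ for large $N$ and $d$.

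## I. INTRODUCTION

In federated learning, clients keep their data and exchange model information with a server. When their distributions differ, a model with small average loss can serve some of them poorly. Distributionally robust optimization (DRO) addresses this by minimizing the largest client loss [2], [3]. Heterogeneity also makes local models drift apart, which limits how much communication local steps can save.

Krouka, Ben Issaid and Bennis [1] treat both problems with *DRDM*, which combines DRO with the drift correction of *FedDyn* [4]. They then ask how to reach a target worst-client accuracy with the least energy, and tune the number of local steps numerically for each signal-to-noise ratio (SNR). This leaves the underlying question open: what is the least energy over all algorithms and all transmission schemes?

The two standard transmission schemes both run into a cost of order $d/\varepsilon^2$. Separate digital uploads are expensive when many clients determine the solution. Analog aggregation of gradients is expensive when few do, since each must then overcome the channel noise alone. In DRO, the clients that matter are unknown in advance and change during training. We show that a suitable drift correction handles all cases together and reduces the cost to $d/\varepsilon$.

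### A. RELATED WORKS

#### 1) DISTRIBUTIONALLY ROBUST FL

The rates stated for *DRFA* [3] and *DRDM* [1] correspond to $O(\varepsilon^{-2})$ rounds. We do not rely on the latter, because the last display of its proof contains a term of order $1/m$, with $m$ the number of sampled clients, that does not decay with the iteration count. *SCAFF-PD* [5] is faster under strong convexity. Lan and Zhang [6] obtain $O(\varepsilon^{-1/2})$ rounds for smooth losses and $O(\varepsilon^{-1})$ rounds for structured nonsmooth losses, with exact oracles and $N$ uploads per round. Ball acceleration [7] reduces the number of loss evaluations, and [8] studies compression for nonconvex losses. Our $\Omega(d/\varepsilon^2)$ bound applies to any method run over separate links, with any compression.

#### 2) OVER-THE-AIR LEARNING

A wireless channel adds simultaneous signals, which can be used to compute sums [9] and to aggregate gradients [10]. Jha [11] gives nearly tight rates when clients encode independent stochastic gradients of one common function. For the robust objective, *CA-AFL* [12] selects clients by channel quality and demonstrates savings in simulation. *FedFAir* [13] uses the epigraph form and converges asymptotically over a fading channel without additive noise. Splitting clients between analog and digital transmission is studied in [14]. To our knowledge, the minimum energy for the robust objective has not been determined before.

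#### 3) DRIFT CORRECTION AND LOWER-BOUND TECHNIQUES

We borrow the stored correction of [4], the transmission of differences from a stored vector [15], optimistic gradient steps [16], warm-started local solvers [17], and virtual queues [18]. The new ingredients are a two-part correction whose residuals have bounded total energy, and a local doubling rule that decides how often each client uploads. The lower bounds use a cut-set argument, the information contraction method of [19], [20], and a testing argument similar to that of [21].

### B. CONTRIBUTIONS

Let $D$ bound the diameter of the domain, $G$ the stochastic gradients, and $\zeta$ the gradient dissimilarity. Let $\sigma^2$ be the channel noise variance, and put $\kappa=\zeta D/\varepsilon$.

- We introduce *DRAD* (distributionally robust analog–digital learning). It uses transmit energy $\tilde O(\sigma^2d\kappa)$, $\tilde O(\kappa)$ rounds, and $\tilde O(G^2D^2/\varepsilon^2)$ steps per client.
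- For $N,d\ge\kappa$, we prove matching lower bounds on transmit energy and on steps. They allow arbitrary coding, feedback, bandwidth and local computation.
- For $N,d\ge\kappa^2$, we prove that separate links require transmit energy $\Omega(\sigma^2d\kappa^2)$.

Section II describes the model and the algorithm, Section III analyzes it, Section IV gives the lower bounds, and Section V concludes. The longer proofs are in Appendices A–G.

## II. PROBLEM FORMULATION & PROPOSED ALGORITHM

Each of $N\ge2$ clients has a loss $f_i$ on a compact convex set $\mathcal W\subset\mathbb R^d$. The worst mixture of the losses is their maximum, so the problem of [1] is

$$F^*=\min_{w\in\mathcal W}F(w),\qquad F(w)=\max_{i\le N}f_i(w).$$

In one use of the uplink, client $i$ sends a real number $X_i$, and the server receives

$$Y=\sum_{i=1}^N X_i+\mathcal N(0,\sigma^2),$$

with independent noise in each use. Under *orthogonal access*, the server instead receives each $X_i+\mathcal N(0,\sigma^2)$ separately.

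A protocol uses the uplink a fixed finite number of times. The server may broadcast at any time, without noise or cost. Each $X_i$ is any function of the client's own data, its randomness, and the broadcasts so far. A *round* is one broadcast followed by a block of channel uses. A *local step* is one stochastic evaluation of a loss and its gradient, and costs $E^p$. As in [1], the energy is that spent by the clients:

$$E=E^p\cdot(\text{total number of local steps})+E_{\rm tx},\qquad E_{\rm tx}=\sum_{\text{uses}}\sum_iX_i^2 .$$

A protocol is *$\varepsilon$-accurate* if, on every instance, the server outputs $\hat w\in\mathcal W$ with $F(\hat w)-F^*\le\varepsilon$ with probability at least $0.9$.

The set $\mathcal W$ and the parameters $N,\sigma,D,G,\zeta$ are known to everyone. We assume $\kappa\ge1$. For a failure probability $\delta\in(0,0.1]$, put $\iota=\log(8NdGD/(\varepsilon\delta))$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\iota$. In the algorithm and its analysis we rescale so that $D=\sigma=1$. We write $C$ for a large absolute constant and $\Pi$ for Euclidean projection.

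*DRAD* consists of several *runs*. A run takes a number of rounds $T$, a scale $Z\in[\zeta,2G]$, and a level $F_0$ with $F^*\in[F_0,F_0+Z]$. It works with points $x=(w,s)$ of $\mathcal X=\mathcal W\times[0,2]$, a set of diameter at most $\sqrt5$, and solves

$$\min_{x\in\mathcal X}s\quad\text{subject to}\quad h_i(x):=\frac{f_i(w)-F_0}{Z}-s\le0\quad\text{for all }i.$$

Let $x^*=(w^*,s^*)$ be a solution, so that $s^*=(F^*-F_0)/Z\in[0,1]$. Let $e$ be the unit vector of the coordinate $s$, and set

$$\rho=60(\lfloor\log_2N\rfloor+2),\qquad \gamma=\frac1{4\rho},\qquad \tau=\lceil C(G/Z)^2T\iota\rceil,\qquad \eta=\frac{1300}{\tau}.$$

#### 1) LOCAL MODEL UPDATE

Given the broadcast point $z$, a client with weight $\lambda$ and correction $g$ approximately solves the *FedDyn*-type problem

$$\min_{y\in\mathcal X:\ h_i(y)\le0}\ -\langle g,y\rangle+\frac\lambda2\|y-z\|^2 .$$

This is the projection of $z+g/\lambda$ onto the client's constraint set. Algorithm 2 approximates it with $\tau$ local steps. If $p$ is the result, the client's *drift* is $r=z-p$.

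#### 2) TRANSMISSION

In an *analog sum*, each client sends a vector of $\mathbb R^{d+1}$ multiplied by $A=\sqrt{C(d+1)T\iota}$. The server obtains the sum plus noise $\mathcal N(0,A^{-2}I)$.

In a *digital sum*, the vectors lie on a common grid, and their integer coordinates have size $e^{O(\iota)}$. Each client writes every coordinate with $O(\iota)$ binary digits in $\{-1,0,1\}$ and sends each digit with amplitude $\sqrt{C\iota}$. All clients transmit together, and the server recovers each digit sum by rounding. A rounding fails with probability at most $2e^{-C\iota/8}$. A nonzero vector costs energy $O(d\iota^2)$, and silence costs nothing.

We write $[u]$ for $u$ rounded toward zero to the grid of spacing $1/(T\sqrt{d+1})$. Thus $[0]=0$ and $\|u-[u]\|\le1/T$.

#### 3) DUAL VARIABLE UPDATE

Each client keeps an *anchor* $u$, and the server stores $U=\sum_i[u_i]$. Only the deviation from the anchor is sent in analog form. The client builds its next anchor in a vector $\tilde u$ and uploads it at a rate proportional to $\lambda$. It doubles $\lambda$ whenever $(g,\tilde u)$ becomes large relative to $\lambda$. The weights are never transmitted.

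**Algorithm 1: One run of DRAD**

*Initialization.* The server picks $x_0\in\mathcal X$ and sets $\Phi_0=\gamma e$ and $U=0$. Each client sets $\lambda=1/(16N)$, $g=u=\tilde u=0$, $t=0$ and $(y,q)=(x_0,0)$.

For $k=1,\dots,T$:

1. The server broadcasts $z_k=(w_k,s_k)=\Pi_{\mathcal X}(x_{k-1}-\Phi_{k-1})$.
2. Each client computes $p=\text{LocalUpdateSteps}(z_k+g/\lambda)$, and then
$$r=z_k-p,\qquad \phi=g+\lambda r,\qquad \Delta=\phi-u .$$
3. The clients send $\phi-[u]$ in an analog sum. The server adds $\gamma e+U$ to the result to obtain $\Phi_k$, and sets $x_k=\Pi_{\mathcal X}(x_{k-1}-\Phi_k)$.
4. Each client sets $g\leftarrow\phi-\lambda\Delta$, $\ \tilde u\leftarrow\tilde u+\lambda\Delta$ and $t\leftarrow t+\lambda$.
5. Each client with $t\ge1/2$ sends $[\tilde u]-[u]$ in a digital sum, then sets $u\leftarrow\tilde u$ and $t\leftarrow0$. The server adds the result to $U$.
6. Each client with $\|(g,\tilde u)\|>16\lambda$ doubles $\lambda$. A client with $\lambda>1/8$ leaves the run.

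*Output:* $(\bar w,\bar s)=\frac1T\sum_kz_k$.

**Algorithm 2: LocalUpdateSteps$(v)$**

Repeat $\tau$ times: use one local step at $y$ to form estimates $\hat h$ and $\nabla\hat h$ of the value and a subgradient of $h_i$, and set

$$(y,q)\leftarrow\Big(\Pi_{\mathcal X}\big(y-\eta(y-v+q\nabla\hat h)\big),\ \Pi_{[0,50]}(q+\eta\hat h)\Big).$$

Return the average of the $\tau$ queried points. Keep $(y,q)$ for the next round.

**Algorithm 3: DRAD**

1. Set $Z=2G$ and $F_0=-G$.
2. While $Z\ge2\zeta$, do a run with $T=48\rho$, then set $F_0\leftarrow F_0+Z(\bar s-1/4)$ and $Z\leftarrow Z/2$.
3. Do a run with $T=\lceil64\rho\kappa\rceil$, and broadcast $\bar w$.
4. Client 1 minimizes $f_1$ over $\{w\in\mathcal W:\|w-\bar w\|\le\rho/T\}$ to accuracy $\varepsilon/4$ by projected stochastic gradient descent. It uploads the offset from $\bar w$ digitally, with error at most $\varepsilon/(4G)$. The server outputs the projection of the resulting point onto $\mathcal W$.

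## III. CONVERGENCE ANALYSIS

**Definition 1 (Gradient Dissimilarity).** The losses have dissimilarity at most $\zeta$ if $f_i-f_j$ is $\zeta$-Lipschitz on $\mathcal W$ for all $i,j$.

For differentiable losses, the quantity $\Gamma$ of [1] gives $\zeta=\sqrt\Gamma$.

**Assumption 1 (Bounded Domain).** The diameter of $\mathcal W$ is at most $D$.

**Assumption 2 (Convex Losses and Bounded Oracle).** Each $f_i$ is convex and $G$-Lipschitz. A local step at $w$ returns a number of absolute value at most $GD$ and a vector of norm at most $G$. Given the past, their means are $f_i(w)$ and a subgradient of $f_i$ at $w$.

**Assumption 3 (Heterogeneity).** The losses have dissimilarity at most $\zeta\in(0,2G]$.

With $\zeta=2G$, Assumption 3 follows from Assumption 2, so arbitrary heterogeneity is covered.

Below, *with high probability* means with failure probability at most $e^{-C'\iota}$, where $C'$ can be made as large as desired by increasing $C$. A subscript $k$ denotes the value used or computed in line 2 of round $k$, and $\lambda_{K+1}$ is the weight after round $K$. The first three lemmas concern one client and the rounds that it completes.

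**Lemma 1.** At the start of every round, $\|(g,\tilde u)\|\le16\lambda$ and $\|u\|\le16\lambda$. Moreover, $\big\|\sum_{k\le K}r_k\big\|\le\rho$ for every $K$.

*Proof.* See Appendix B.

The next lemma charges the analog energy and the growth of the weight to the same quantity.

**Lemma 2.** For every $K$,

$$\sum_{k\le K}\langle\phi_k,r_k\rangle\ \ge\ \sum_{k\le K}\Big(\frac{\lambda_k}2\|r_k\|^2+\frac7{16}\|\Delta_k\|^2\Big)+64(\lambda_{K+1}-\lambda_1).$$

*Proof.* See Appendix C.

**Lemma 3.** With high probability, for every $K$,

$$\sum_{k\le K}\langle\phi_k,p_k-x^*\rangle\ge-2\lambda_K\qquad\text{and}\qquad\sum_{k\le K}h_i(p_k)\le1 .$$

*Proof.* See Appendix D.

**Lemma 4.** Suppose that for every $i$, the point $(\bar w,\bar s)\in\mathcal X$ is within distance $\beta$ of a point $p_i\in\mathcal X$ with $h_i(p_i)\le\beta$. If $\hat w$ minimizes $f_1$ over $\{w\in\mathcal W:\|w-\bar w\|\le\beta\}$ up to error $\varepsilon_1$, then

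$$F(\hat w)\le F_0+Z(\bar s+4\beta)+\varepsilon_1 .$$

In particular, $s^*\le\bar s+4\beta$.

*Proof.* Let $w_i$ be the model part of $p_i$. Then $f_i(w_i)\le F_0+Z(\bar s+2\beta)$, $f_1(\hat w)\le f_1(w_i)+\varepsilon_1$, and $\|\hat w-w_i\|\le2\beta$. Since $f_i-f_1$ is $Z$-Lipschitz, $f_i(\hat w)\le f_i(w_i)+2Z\beta+\varepsilon_1$. For the last claim, take $\varepsilon_1=0$ and use $F^*\le F(\hat w)$. ∎

**Lemma 5.** With high probability, a run has the following properties.

1. The weights satisfy $\sum_i\lambda_{i,k}\le1/8$ throughout, and $\sum_{k,i}\|\Delta_{i,k}\|^2\le10$.
2. The output satisfies $|\bar s-s^*|\le12\rho/T$, and it meets the hypothesis of Lemma 4 with $\beta=\rho/T$.
3. The transmit energy is $O(dT\iota^2)$.

*Proof.* See Appendix E.

**Theorem 1.** Under Assumptions 1–3, *DRAD* outputs $\hat w$ with $F(\hat w)-F^*\le\varepsilon$ with probability at least $1-\delta$, and

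$$\mathbb E[E_{\rm tx}]=O\big(\sigma^2d\,\iota^3(\kappa+\iota)\big)=\tilde O\Big(\frac{\sigma^2d\,\zeta D}{\varepsilon}\Big).$$

It uses $O(\iota(\kappa+\iota))$ rounds of $O(d\iota)$ channel uses each, and $O(\iota^3G^2D^2/\varepsilon^2)$ local steps per client.

*Proof.* See Appendix F.

Thus the whole network spends, on average, the energy of $O(1)$ digital model uploads per round. The server and each client store only $O(d)$ numbers.

## IV. LOWER BOUNDS AND DISCUSSION

### A. LOWER BOUNDS

**Theorem 2.** There are absolute constants $c,C_0>0$ with the following property. For $N\ge2$ and $d,\kappa\ge C_0$, there is a domain $\mathcal W$ on which every $\varepsilon$-accurate protocol obeys each bound below on some instance that satisfies Assumptions 1–3 and has affine losses.

1. $\mathbb E[E_{\rm tx}]\ge c\,\sigma^2d\min\{N,d,\kappa\}$.
2. Under orthogonal access, $\mathbb E[E_{\rm tx}]\ge c\,\sigma^2d\min\{N,d,\kappa^2\}$.
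3. The expected total number of local steps is at least $cNG^2D^2/\varepsilon^2$.

Parts 1 and 2 hold even if each client knows its own loss exactly.

*Proof.* See Appendix G.

Combining Theorems 1 and 2 gives the main result.

**Corollary 1.** Let $N,d\ge\kappa\ge C_0$. For all $E^p\ge0$ and $\sigma>0$, the least worst-case expected energy of an $\varepsilon$-accurate protocol is

$$\tilde\Theta\left(E^p\,\frac{NG^2D^2}{\varepsilon^2}+\sigma^2\,\frac{d\,\zeta D}{\varepsilon}\right),$$

and *DRAD* attains it.

### B. DISCUSSION

#### 1) IMPACT OF DATA HETEROGENEITY

In the regime of Corollary 1, the transmit energy is proportional to $\zeta=\sqrt\Gamma$ and depends on $G$ only through logarithms. The hard losses are affine, so the smoothness assumed in [1] does not lower it.

#### 2) IMPACT OF THE NUMBER OF LOCAL STEPS

The final run takes $\tau=\tilde\Theta(G^2D/(\zeta\varepsilon))$ local steps per round. This choice depends on neither $\sigma$ nor $E^p$, and it minimizes both energy terms. In the worst case, adapting $\tau$ to the SNR can improve on it only by logarithmic factors.

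#### 3) IMPACT OF THE CHANNEL AND THE OBJECTIVE

For $N,d\ge\kappa^2$, superposition saves a factor $\tilde\Omega(\kappa)$ in transmit energy over every orthogonal scheme.

Robustness still has a cost. For the average loss, let each client send its stochastic gradient multiplied by $\sigma\sqrt d/(NG)$. The server obtains the average gradient with channel noise of mean square $G^2$, at energy at most $\sigma^2d/N$ per round. After $O(G^2D^2/\varepsilon^2)$ rounds, the total is $O(\sigma^2dG^2D^2/(N\varepsilon^2))$, which vanishes as $N$ grows. For the worst client, it remains $\Omega(\sigma^2d\kappa)$.

## V. CONCLUSION

We determined, up to logarithms, the minimum energy of convex distributionally robust FL when the number of clients and the dimension are at least $\zeta D/\varepsilon$. One drift-corrected algorithm minimizes processing and transmission energy together, in $\tilde O(\zeta D/\varepsilon)$ rounds.

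The upper bound holds for all $N$ and $d$, but our transmit-energy bounds do not match when $\min\{N,d\}\ll\zeta D/\varepsilon$. The model assumes coherent superposition, a free downlink, and clients that are available in every round. We have not optimized constants or logarithms.

## REFERENCES

[1] M. Krouka, C. Ben Issaid, M. Bennis, "Distributionally robust federated learning with client drift minimization," arXiv:2505.15371.

[2] M. Mohri, G. Sivek, A. T. Suresh, "Agnostic federated learning," ICML, 2019.

[3] Y. Deng, M. M. Kamani, M. Mahdavi, "Distributionally robust federated averaging," NeurIPS, 2020.

[4] D. A. E. Acar et al., "Federated learning based on dynamic regularization," ICLR, 2021.

[5] Y. Yu, S. P. Karimireddy, Y. Ma, M. I. Jordan, "Scaff-PD: Communication efficient fair and robust federated learning," arXiv:2307.13381.

[6] G. Lan, Z. Zhang, "Optimal methods for convex risk averse distributed optimization," arXiv:2203.05117.

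[7] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, "Thinking inside the ball," arXiv:2105.01778, and "A whole new ball game," arXiv:2311.10886.

[8] H. Bai, J. Sun, S. Yang, B. Xue, L. Zhang, "Communication-efficient agnostic federated learning via faster convergence and compression," arXiv:2609.36610.

[9] B. Nazer, M. Gastpar, "Computation over multiple-access channels," IEEE Trans. Inf. Theory, 2007.

[10] M. M. Amiri, D. Gündüz, "Machine learning at the wireless edge," IEEE Trans. Signal Process., 2020.

[11] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[12] M. Badi, C. Ben Issaid, A. Elgabli, M. Bennis, "Balancing energy efficiency and distributional robustness in over-the-air federated learning," arXiv:2312.14638.

[13] H. Y. Oksuz, F. Molinari, H. Sprekeler, J. Raisch, "Boosting fairness and robustness in over-the-air federated learning," arXiv:2403.04431.

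[14] M. F. U. Abrar, N. Michelusi, "Analog-digital scheduling for federated learning," Asilomar Conference, 2023.

[15] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269.

[16] A. Rakhlin, K. Sridharan, "Optimization, learning, and games with predictable sequences," NeurIPS, 2013.

[17] G. Lan, S. Lee, Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," Math. Program., 2020.

[18] H. Yu, M. J. Neely, X. Wei, "Online convex optimization with stochastic constraints," NeurIPS, 2017.

[19] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[20] J. Acharya, C. L. Canonne, Z. Sun, H. Tyagi, "Unified lower bounds for interactive high-dimensional estimation under information constraints," NeurIPS, 2023.

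[21] T. Soma, K. Gatmiry, S. Jegelka, "Optimal algorithms for group distributionally robust optimization and beyond," arXiv:2212.13669.

## APPENDIX

### A. OVERVIEW OF THE PROOF

The server's update bounds $\sum_k\langle\Phi_k,z_k-x^*\rangle$ by a constant plus the squared variation of $\Phi_k$. For each client, we split $z_k-x^*$ into $r_k$ and $p_k-x^*$. By Lemma 3, the second part contributes almost nothing negative. By Lemma 2, the first part pays for the variation, the analog residuals and all weight doublings.

It follows that the weights sum to $O(1)$, which limits the digital uploads to $O(T)$. The squared residuals also sum to $O(1)$, which limits the analog energy to $O(A^2)$.

### B. PROOF OF LEMMA 1

Both norm bounds hold initially. If they hold at the start of a round, then $\|r\|\le\sqrt5<3$ and $\|\Delta\|\le35\lambda$. Line 4 adds $\lambda(r-\Delta,\Delta)$ to $(g,\tilde u)$. Since $\lambda\le1/8$, this vector has norm at most $\lambda(3+35\sqrt2\,\lambda)<10\lambda$.

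Hence $\|(g,\tilde u)\|\le26\lambda$ after line 4, and line 6 restores the first bound. The anchor equals the value of $\tilde u$ at the start of the current or an earlier round, and $\lambda$ never decreases. This gives the second bound.

Line 4 adds exactly $\lambda r$ to $g+\tilde u$. Over consecutive rounds with the same weight, the sum of the drifts is therefore the change in $(g+\tilde u)/\lambda$. Its norm is at most $\sqrt2(16+26)<60$. The weight takes at most $\lfloor\log_2N\rfloor+2$ values in $[1/(16N),1/8]$, which gives the bound $\rho$. ∎

### C. PROOF OF LEMMA 2

Let $\sum'$ denote summation over the rounds since the client's last upload, or since the start if there was none. Then $t=\sum'\lambda_k\le5/8$ and $\tilde u=(1-t)u+\sum'\lambda_k\phi_k$. Define

$$Q=(1-t)\|u\|^2+{\sum}'\lambda_k\|\phi_k\|^2,\qquad S=\frac{\|g\|^2+Q}{2\lambda}.$$

Jensen's inequality gives $Q\ge\|\tilde u\|^2$. Also $S\ge0$, and $S=0$ initially.

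Line 4 increases $Q$ by $\lambda(\|\phi\|^2-\|u\|^2)$. It replaces $g$ by $(1-\lambda)\phi+\lambda u$, whose squared norm is

$$(1-\lambda)\|\phi\|^2+\lambda\|u\|^2-\lambda(1-\lambda)\|\Delta\|^2 .$$

Writing $g=\phi-\lambda r$ for the old value, the change in $S$ is

$$\frac{\|\phi\|^2-\|g\|^2}{2\lambda}-\frac{1-\lambda}2\|\Delta\|^2=\langle\phi,r\rangle-\frac\lambda2\|r\|^2-\frac{1-\lambda}2\|\Delta\|^2 .$$

An upload replaces $Q$ by $\|\tilde u\|^2$, so it does not increase $S$. A doubling raises the weight by $\lambda$ and lowers $S$ by

$$\frac{\|g\|^2+Q}{4\lambda}\ge\frac{\|(g,\tilde u)\|^2}{4\lambda}>64\lambda .$$

Sum these changes over $K$ rounds and use $(1-\lambda)/2\ge7/16$. ∎

### D. PROOF OF LEMMA 3

Put $H=G/Z\ge1/2$. Since $|F_0|\le3G$, both $|\hat h|$ and $\|\nabla\hat h\|$ are $O(H)$. By Lemma 1, each input $v=z_k+g/\lambda$ satisfies $\|v-y\|\le19$ for all $y\in\mathcal X$.

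Let $x^\circ=x^*+e\in\mathcal X$, so that $h_i(x^\circ)\le-1$. For $x\in\{x^*,x^\circ\}$, put $\Psi=\frac12\|y-x\|^2+\frac12q^2$, which lies in $[0,1253]$. Projections are nonexpansive, so one local step increases $\Psi$ by at most

$$\eta\langle v-y,y-x\rangle+\eta q\big(\hat h+\langle\nabla\hat h,x-y\rangle\big)+O(\eta^2H^2).$$

By convexity, the conditional mean of $\hat h+\langle\nabla\hat h,x-y\rangle$ is at most $h_i(x)$. Therefore

$$\Psi^+-\Psi\le\eta\langle v-y,y-x\rangle+\eta q\,h_i(x)+\xi,\tag{1}$$

where $\xi$ is a martingale difference of size $O(\eta H)$ plus a term $O(\eta^2H^2)$.

There are at most $\tau T$ steps, and $\eta^2H^2\tau T=O(1/(C\iota))$. In particular, $\eta|\hat h|\le1$. By the maximal Azuma–Hoeffding inequality, with high probability the sums of $\xi$ and of $\eta(h_i(y)-\hat h)$ over every interval of steps are at most $1$. Assume this event for both choices of $x$.

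*First bound.* Sum (1) with $x=x^*$ over any interval of rounds. The map $y\mapsto\langle v-y,y-x^*\rangle$ is concave, $h_i(x^*)\le0$, and $\eta\tau=1300$. Hence

$$\sum_k\langle v_k-p_k,p_k-x^*\rangle\ge-\frac{1254}{1300}\ge-1 .$$

Now $\phi_k=\lambda_k(v_k-p_k)$. Apply this bound to each interval of constant weight. The distinct weights sum to at most $2\lambda_K$, which proves the claim.

*Second bound.* Take $x=x^\circ$. Since $19\sqrt5<43$, (1) gives $\Psi^+-\Psi\le\xi$ whenever $q\ge43$. Each excursion into $\{q\ge43\}$ starts with $q\le44$. During it, $q^2/2\le44^2/2+5/2+1$, so $q<45$.

Thus the clipping at $50$ is never active, and $q^+\ge q+\eta\hat h$ at every step. It follows that $\eta\sum\hat h\le45$ and $\eta\sum h_i(y)\le46$ over every initial interval. Convexity gives $\sum_{k\le K}h_i(p_k)\le46/1300\le1$. ∎

### E. PROOF OF LEMMA 5

Let $n_k\sim\mathcal N(0,A^{-2}I)$ be the analog noise in round $k$, and put $n_0=0$. Each $n_k$ is independent of the past, and $\mathbb E\|n_k\|^2=1/(CT\iota)$. By the chi-square tail bound and the maximal inequality for Gaussian martingales, with high probability

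$$4\sum_{k\le K}\|n_k\|^2-\sum_{k\le K}\langle n_k,z_k-x^*\rangle\le\frac14\qquad\text{for all }K.\tag{2}$$

Since $N,d,T\le e^{O(\iota)}$, with high probability all digital sums are also correct and Lemma 3 holds for every client. We work on this event.

We prove $\sum_i\lambda_{i,k}\le1/8$ by induction. The sum is $1/16$ for $k=1$. Suppose the bound holds for all $k\le K$. Then every client completes these rounds, and $\Phi_k=\gamma e+\sum_i\phi_{i,k}+n_k$.

*The server's inequality.* The two projections give

$$\begin{aligned}2\langle\Phi_k,x_k-x^*\rangle&\le\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2-\|x_k-x_{k-1}\|^2,\\ 2\langle\Phi_{k-1},z_k-x_k\rangle&\le\|x_k-x_{k-1}\|^2-\|z_k-x_k\|^2.\end{aligned}$$

Add $2\langle\Phi_k-\Phi_{k-1},z_k-x_k\rangle\le\|\Phi_k-\Phi_{k-1}\|^2+\|z_k-x_k\|^2$ and sum over $k$:

$$\sum_{k\le K}\langle\Phi_k,z_k-x^*\rangle\le\frac52+\frac12\sum_{k\le K}\|\Phi_k-\Phi_{k-1}\|^2.\tag{3}$$

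Lines 2 and 4 give $\phi_k-\phi_{k-1}=\lambda_kr_k-\lambda_{k-1}\Delta_{k-1}$, with $\phi_0=\Delta_0=0$. By Cauchy–Schwarz and the induction hypothesis,

$$\frac12\|\Phi_k-\Phi_{k-1}\|^2\le\frac14\sum_i\lambda_{i,k}\|r_{i,k}\|^2+\frac1{32}\sum_i\|\Delta_{i,k-1}\|^2+2\|n_k\|^2+2\|n_{k-1}\|^2 .$$

*Adding the clients.* In (3), write $\langle\phi,z_k-x^*\rangle=\langle\phi,r\rangle+\langle\phi,p-x^*\rangle$ for each client. By Lemma 3, the second terms sum to at least $-1/4$. Lemma 2 and (2) then give

$$\gamma\sum_{k\le K}(s_k-s^*)+64\sum_i(\lambda_{i,K+1}-\lambda_{i,1})+\frac{13}{32}\sum_{k\le K}\sum_i\|\Delta_{i,k}\|^2\le3.\tag{4}$$

*Closing the induction.* By Lemma 1, the average of $z_1,\dots,z_K$ is within $\rho/K$ of the average of $p_{i,1},\dots,p_{i,K}$. By Lemma 3 and convexity, $h_i$ is at most $1/K$ at the latter point. Lemma 4 therefore applies with $\beta=\rho/K$ and gives

$$\sum_{k\le K}(s_k-s^*)\ge-4\rho=-1/\gamma.\tag{5}$$

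So the last two terms in (4), which are nonnegative, sum to at most $4$. Hence $\sum_i\lambda_{i,K+1}\le1/16+4/64=1/8$, and the induction is complete.

At $K=T$, the same bound gives $\sum_{k,i}\|\Delta_{i,k}\|^2\le128/13<10$. This proves part 1. Inequalities (4) and (5) give $-4\rho/T\le\bar s-s^*\le12\rho/T$, which completes part 2.

*Energy.* The counters $t$ gain at most $T/8$ in total, and each upload removes at least $1/2$. There are thus at most $T/4$ uploads, costing $O(dT\iota^2)$. Only clients that have uploaded can have $u\ne[u]$, so the analog energy is

$$A^2\sum_{k,i}\|\Delta_{i,k}+u_{i,k}-[u_{i,k}]\|^2\le2A^2\Big(10+T\cdot\frac T4\cdot\frac1{T^2}\Big)=O(dT\iota).$$

This proves part 3. ∎

### F. PROOF OF THEOREM 1

*Accuracy.* Initially $F^*\in[-G,G]=[F_0,F_0+Z]$. By Lemma 5, a run with $T=48\rho$ gives $|\bar s-s^*|\le1/4$. So line 2 of Algorithm 3 preserves the inclusion $F^*\in[F_0,F_0+Z]$. The loop ends after at most $\log_2(2G/\zeta)=O(\iota)$ runs, with $Z\in[\zeta,2\zeta)$.

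The set in line 4 has radius at most $\varepsilon/(64\zeta)$. By the standard regret bound and Azuma's inequality, $n$ steps of projected stochastic gradient descent on it give error $O\big((G\varepsilon/\zeta)\sqrt{\iota/n}\big)$ with high probability. So $O(\iota G^2/\zeta^2)$ steps suffice.

By Lemmas 4 and 5, client 1 finds a point whose excess worst-client loss is at most $16\rho Z/T+\varepsilon/4\le3\varepsilon/4$. Rounding and projection add at most $\varepsilon/4$. A union bound shows that all these events hold together with high probability, and in particular with probability at least $1-\delta$.

*Resources.* Since $\rho=O(\iota)$, the total number of rounds is $R=O(\iota^2+\iota\kappa)$. A run takes $\tau T=O(\iota T^2G^2/Z^2)$ steps per client. The runs in the loop form a geometric series with sum $O(\iota^3G^2/\zeta^2)$. The final run takes $O(\iota^3G^2/\varepsilon^2)$ steps, which dominates because $\varepsilon\le\zeta$.

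On the success event, Lemma 5 bounds the transmit energy by $O(dR\iota^2)$. On every outcome, Lemma 1 shows that each analog vector has norm $O(1)$, and each client uploads at most once per round. The energy is therefore always at most $Ce^{O(\iota)}$, and the failure event adds only $O(1)$ to its expectation. Restoring $D$ and $\sigma$ gives the theorem. ∎

### G. PROOF OF THEOREM 2

Rescale the channel so that $\sigma=1$. Let $n=\lfloor d/2\rfloor$. We first work on the product of the unit balls of $\mathbb R^n$ and $\mathbb R^{d-n}$, with points $(w,y)$. Given $k\le\min\{N,n/100\}$ vectors $a_i\in\mathbb R^n$ of norm at most $2$, define

$$f_i(w,y)=-\langle a_i,w\rangle+y_i-\frac1k\sum_{j\le k}y_j\quad(i\le k),\qquad f_i\equiv-2\quad(i>k).$$

Scale the domain by $D/3$ and the loss values by $\zeta D/18$. The resulting instance, with exact oracles, satisfies Assumptions 1–3. Accuracy $\varepsilon$ corresponds to accuracy $\varepsilon'=18/\kappa$ before scaling.

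Let $\bar a$ be the mean of the $a_i$. Suppose that a unit vector $w_0$ and a scalar $b$ satisfy

$$\sum_{i\le k}(\langle a_i,w_0\rangle-b)^2\le1.\tag{6}$$

The choice $w=w_0$, $y_i=\langle a_i,w_0\rangle-b$ makes the first $k$ losses equal to $-\langle\bar a,w_0\rangle$. On the other hand, averaging them gives $F(w,y)\ge-\langle\bar a,w\rangle$ everywhere. So every $\varepsilon'$-optimal point satisfies

$$\langle\bar a,w\rangle\ge\langle\bar a,w_0\rangle-\varepsilon'.\tag{7}$$

Let $Y$ denote all channel outputs. All information quantities below are conditional on the protocol's random coins, including the private ones.

**Part 1.** Take $k=\min\{N,\lfloor n/100\rfloor,\lfloor1/(100\varepsilon')\rfloor\}\ge2$. Draw $\xi,v_1,\dots,v_k$ independently from $\mathcal N(0,I_n/n)$, let $\bar v$ be the mean of the $v_i$, and set

$$a_i=v_i-\bar v+\xi/k,\qquad\text{so that}\qquad\sum_ia_i=\xi .$$

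A client with $\|a_i\|>2$ uses the zero vector instead, so the instance is always admissible.

Let $w_0=\xi/\|\xi\|$. Gaussian concentration and Markov's inequality show that, with probability at least $0.98$, no vector is replaced, $|\|\xi\|-1|\le0.1$, and $\sum_i\langle v_i,w_0\rangle^2\le1$. Then (6) holds with $b=\langle\xi/k-\bar v,w_0\rangle$, and (7) gives $\langle\xi,w\rangle\ge\|\xi\|-0.01$. With probability at least $0.88$, the output therefore satisfies

$$\|w-\xi\|^2\le(1-\|\xi\|)^2+0.02\le0.03 .$$

Fix $i$, and let $a_{-i}$ denote the other vectors. In each coordinate, the inverse covariance matrix of $(a_1,\dots,a_k)$ is $n\big(I+(1-1/k)\mathbf 1\mathbf 1^\top\big)$. Given $a_{-i}$, the vector $\xi$ is thus an isotropic Gaussian with coordinate variance at least $1/(2n)$. Its probability of lying in any fixed ball of squared radius $0.03$ is at most

$$\Pr(\chi_n^2\le0.06n)\le(0.06\,e^{0.94})^{n/2}\le e^{-0.9n}.$$

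Fano's inequality gives $I(a_i;Y\mid a_{-i})\ge0.88\cdot0.9n-\log2\ge n/2$.

Given $a_{-i}$ and the earlier outputs, the inputs of all other clients are determined. One channel use therefore contributes at most $\frac12\log(1+\mathbb EX_i^2)\le\frac12\mathbb EX_i^2$ to this information. Hence each of the $k$ clients spends expected energy at least $n$. This proves part 1, and the same argument applies under orthogonal access.

**Part 2.** Take $k=\min\{N,\lfloor n/100\rfloor,\lfloor(\varepsilon')^{-2}\rfloor\}$. If $k<10^8$, part 1 suffices. Otherwise put $\theta=2100/\sqrt k\le1/4$.

Draw $\xi$ uniformly from $\{\pm1\}^n$. Given $\xi$, draw independent signs $B_{ij}$ with mean $\theta\xi_j$. Set $a_i=B_i/\sqrt n$ and $w_0=\xi/\sqrt n$. By Markov's inequality, with probability at least $0.98$, (6) holds with $b=\theta$ and $\|\bar a-\theta w_0\|\le10/\sqrt k$.

Then (7) gives $\langle w_0,w\rangle\ge0.99$, so $\|w-w_0\|^2\le0.02$. The signs of $w$ thus recover all but $0.02n$ coordinates of $\xi$. Including the failure events, the expected fraction of wrong signs is below $1/4$.

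Let $P_\xi$ be the law of the outputs and coins given $\xi$, and let $\xi^j$ be $\xi$ with coordinate $j$ flipped. By the two-point testing bound, the total variation distance between $P_\xi$ and $P_{\xi^j}$ averages at least $1/2$ over $\xi$ and $j$. Pinsker's and Jensen's inequalities give

$$\mathbb E_\xi\sum_j\mathrm{KL}(P_\xi\,\|\,P_{\xi^j})\ge n/2.\tag{8}$$

Now fix $\xi$ and the coins. Under orthogonal access, the density of $Y$ given $B$ is a product over clients, and the $i$th factor depends only on $Y$ and $B_i$. Hence the $B_i$ remain independent given $Y$. Taking the conditional expectation of the likelihood ratio of $B$ gives

$$\frac{dP_{\xi^j}}{dP_\xi}=\prod_i(1+V_{ij}),\qquad V_{ij}=-\frac{2\theta\xi_j}{1-\theta^2}\big(\mathbb E[B_{ij}\mid Y]-\theta\xi_j\big).$$

Here $\mathbb EV_{ij}=0$ and $V_{ij}\ge-1/2$. Pinsker's inequality gives $\mathbb EV_{ij}^2\le10\theta^2I(B_{ij};Y)$. Since $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$,

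$$\sum_j\mathrm{KL}(P_\xi\,\|\,P_{\xi^j})\le10\theta^2\sum_{i,j}I(B_{ij};Y)\le10\theta^2I(B;Y)\le5\theta^2\,\mathbb E[E_{\rm tx}].$$

The second inequality uses the independence of the $B_{ij}$, and the third is the channel bound from part 1. Averaging over $\xi$ and the coins, and comparing with (8), gives $\mathbb E[E_{\rm tx}]\ge n/(10\theta^2)=\Omega(nk)$.

**Part 3.** On the scaled domain, let $\vartheta$ be the first coordinate, mapped affinely onto $[0,1]$. Client 1 has loss $4\varepsilon\vartheta$. Every other client observes exact gradients and loss values $-4\varepsilon\vartheta+GD\beta/2$, with a fresh random sign $\beta$ at each step.

In the null instance, all signs have mean zero. In alternative $i\ge2$, the signs of client $i$ have mean $16\varepsilon/(GD)$, so its loss is $8\varepsilon-4\varepsilon\vartheta$. All these instances are admissible because $\kappa\ge C_0$.

An $\varepsilon$-optimal output has $\vartheta\le1/4$ in the null instance and $\vartheta\ge3/4$ in each alternative. The divergence between the null instance and alternative $i$ must therefore be $\Omega(1)$. By the chain rule, it is at most $O(\varepsilon^2/(GD)^2)$ times the expected number of steps of client $i$ in the null instance. Summing over $i=2,\dots,N$ completes the proof. ∎
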